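# Exact bias and integrability conditions for the estimation of extreme Wang risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent heavy-tailed observations, the plug-in estimator of an extreme Wang distortion risk measure is known to be asymptotically normal at intermediate levels under a second-order condition, a bias condition and an integrability condition. For an arbitrary distortion function with finite risk, we find necessary and sufficient conditions for this estimator to be asymptotically normal at every distribution of a given second-order class. Three consequences follow. Under the usual second-order and bias conditions, the Gaussian limit holds at the usual rate as soon as its variance is finite. We characterize the distortion functions for which these two conditions can be dropped altogether. Finally, for suitably integrable distortion functions with a jump or a power singularity, we obtain the exact bias condition: when it fails, no estimator converges at the usual rate throughout the class.

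**AMS Subject Classifications:** 62G20, 62G30, 62G32.

**Keywords:** asymptotic normality, Bernstein polynomial, bias condition, distortion risk measure, heavy-tailed distribution.

## 1 Introduction

The solvency of an insurer or a bank depends on its largest losses, which are often heavy-tailed. Many summaries of such losses, including the Value-at-Risk and the Tail Value-at-Risk, are weighted averages of high quantiles. El Methni and Stupfler (2017) gathered them in one class by applying the distortions of Wang (1996) above a high level $\beta_n$. Their main result on the plug-in estimator is a central limit theorem at the rate $\sqrt k$, where $k=n(1-\beta_n)$. It requires a second-order condition with rate function $A$, the bias condition $\sqrt kA(n/k)\to\lambda\in\mathbb R$, and an integrability condition on the distortion function. Since the limit is centered whatever $\lambda$ is, one may ask which of these hypotheses are really needed.

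The answer is known for special weights. Sums of the top $k$ observations were treated under regular variation alone by Csörgő and Mason (1986), and for general distributions by Csörgő *et al.* (1991). Viharos (1993) and Oluoch and Viharos (2021) allow weights generated by a continuous, regularly varying score. A single order statistic, by contrast, needs more than regular variation (Balkema and de Haan, 1978). For full L-statistics with regular scores, necessary and sufficient conditions are due to Mason and Shorack (1992). More recent work concerns trimmed estimators (El Methni and Stupfler, 2018), average excesses with possibly dependent or heterogeneous data (Stupfler, 2019; Daouia *et al.*, 2026) and the Expected Shortfall in all max-domains of attraction (Daouia *et al.*, 2025). As far as we know, the bias condition required by a general distortion function has not been determined.

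We determine it here, for independent and identically distributed data and intermediate levels. Theorem 1 gives two conditions which together are equivalent to asymptotic normality at every distribution of a second-order class. The distortion function is arbitrary, provided the risk is finite, and the rate need not be $\sqrt k$. We deduce that:

- under the second-order and bias conditions, the integrability condition can be reduced to finiteness of the limiting variance (Corollary 1);
- these two conditions can be dropped exactly when the distortion function is absolutely continuous, with an almost everywhere continuous derivative obeying a power bound (Theorem 2);
- under a power bound at the origin, a singularity of order $\alpha\in[0,1)$ requires exactly $k^{(1-\alpha)/2}A(n/k)=\mathrm O(1)$, and otherwise no estimator is $\sqrt k$-consistent throughout the class (Theorem 3).

Several of our tools are classical. We write L-statistics as integrals of a distorted empirical distribution function, as in Boos (1979). Projections and almost everywhere continuous scores go back to Stigler (1974), and our measure of oscillation is a version of the averaged modulus of Sendov and Popov (1988). The lower bound uses Le Cam's two-point method.

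Section 2 recalls the estimator and the known theorem. Our results are stated in Section 3 and discussed in Section 4. All proofs are in the Appendix.

## 2 Extreme Wang risk measures

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of a positive random variable $X$, with distribution function $F$ and left-continuous quantile function $q$. Set $U(z)=q(1-1/z)$. We call $F$ heavy-tailed with tail index $\gamma>0$ if $U$ is regularly varying with index $\gamma$. Condition $\mathcal C_2(\gamma,\rho,A)$ means that
$$\frac1{A(z)}\left(\frac{U(zx)}{U(z)}-x^\gamma\right)\to x^\gamma\frac{x^\rho-1}{\rho}\quad\text{as }z\to\infty,\ \text{for all }x>0.$$
Here $\rho\le0$, the last fraction is $\log x$ if $\rho=0$, and $A$ has constant sign and tends to 0. The function $|A|$ is then regularly varying with index $\rho$.

A distortion function is a nondecreasing, right-continuous function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Throughout, the level is intermediate: $k=n(1-\beta_n)\to\infty$ and $k/n\to0$. For $a>0$, the risk measure $R_{g,\beta_n}(X^a)$ and its plug-in estimator are
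$$R_n=\int_{(0,1]}U\!\left(\frac n{ks}\right)^adg(s),\qquad \widehat R_n=\int_{(0,1]}X^a_{n-\lfloor ks\rfloor,n}\,dg(s).$$
We write $\theta=a\gamma$, and add a subscript $i$ when several pairs $(g_i,a_i)$, $1\le i\le d$, are considered.

Theorem 2 of El Methni and Stupfler (2017) assumes $\mathcal C_2(\gamma,\rho,A)$, $\sqrt kA(n/k)\to\lambda\in\mathbb R$ and, for each pair,
$$\int_0^1s^{-\theta-1/2-\eta}dg(s)<\infty\quad\text{for some }\eta>0.\tag{1}$$
Its conclusion is
$$\sqrt k\left(\frac{\widehat R_{n,i}}{R_{n,i}}-1\right)_{1\le i\le d}\xrightarrow{d}\mathcal N(0,V),\qquad V_{il}=\theta_i\theta_l\frac{\iint\min(s,t)s^{-\theta_i-1}t^{-\theta_l-1}dg_i(s)dg_l(t)}{\int s^{-\theta_i}dg_i(s)\int t^{-\theta_l}dg_l(t)}.\tag{2}$$
This statement makes sense only if, for each pair,
$$\mathcal I(\theta):=\iint\min(s,t)(st)^{-\theta-1}dg(s)dg(t)<\infty.$$

## 3 Framework

### 3.1 Second-order classes

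A *reference* is a twice continuously differentiable function $U_0:[1,\infty)\to(0,\infty)$ such that $U_0'>0$, $zU_0'(z)/U_0(z)\to\gamma$ and $z^2U_0''(z)/U_0(z)$ is bounded. Let $F_0$ be the corresponding distribution function. Given a function $A\to0$ such that $|A|$ is regularly varying, let $\mathcal F(U_0,A)$ be the class of those $F$ for which
$$U(z)=c_F\,U_0(z)\,(1+\mathrm o(|A(z)|))\quad\text{as }z\to\infty,\ \text{for some }c_F>0.$$

**Proposition 1.** *Every heavy-tailed $F$ belongs to some class $\mathcal F(U_0,A)$. If $F$ satisfies $\mathcal C_2(\gamma,\rho,A)$, one can take this same $A$ and a reference with $zU_0'(z)/U_0(z)-\gamma=\mathrm O(|A(z)|)$. All members of the class then satisfy $\mathcal C_2(\gamma,\rho,A)$, and when $\rho<0$ no other distribution does.*

### 3.2 Asymptotic normality throughout a class

It is convenient to measure levels by the expected number $t$ of exceedances. Let $\nu$ be the image of $dg$ under $s\mapsto ks$, and set
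$$Q(t)=U_0(n/t)^a,\qquad R_n^0=\int Q\,d\nu,\qquad\sigma_n^2=\iint_{[1,k]^2}\min(s,t)Q'(s)Q'(t)\,d\nu(s)d\nu(t).$$
The rescaled distortion function and its Bernstein polynomial are
$$H(t)=\nu((0,t)),\qquad B(t)=\sum_{i=0}^nH(i)\binom ni\left(\frac tn\right)^i\left(1-\frac tn\right)^{n-i}.$$
Let $J=\lceil\log_2k\rceil+1$ and $M\ge1$. For $0\le j\le J$, divide the block $I_j=[2^j,2^{j+1}]$ into $m_j=\lceil M/|A(n/2^j)|\rceil$ closed cells of equal length. Let $\operatorname{osc}_j(f)$ be the average, over these cells, of $\sup f-\inf f$. Define
$$\Delta_n(M)=\sum_{j=0}^JQ(2^j)\operatorname{osc}_j(B-H)+\left(\sum_{j=0}^J2^jQ(2^j)^2\operatorname{osc}_j(B')^2\right)^{1/2}.$$
Our two conditions are deterministic.

**Condition $\mathcal L$:** $\int_{(0,T]}Q\,d\nu=\mathrm o(\sigma_n)$ for every $T>0$.

**Condition $\mathcal O$:** $\Delta_n(M_n)=\mathrm o(\sigma_n)$ for every sequence $M_n\to\infty$.

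The first says that the few largest observations are negligible. The second is the exact bias condition. Within the class, probability levels can be displaced by a relative amount $\mathrm o(|A|)$, and the two terms of $\Delta_n$ measure the effect on the mean and on the linear part of the estimator.

**Theorem 1.** *Fix a class $\mathcal F(U_0,A)$, an intermediate level, $a>0$ and a distortion function $g$ such that $R_n^0<\infty$ for large $n$. The following are equivalent.*

*(i) There is a positive sequence $(v_n)$ such that $v_n(\widehat R_n/R_n-1)\xrightarrow{d}\mathcal N(0,1)$ for every $F\in\mathcal F(U_0,A)$.*

*(ii) Conditions $\mathcal L$ and $\mathcal O$ hold.*

*In that case $v_n\sim R_n^0/\sigma_n$. If moreover $d$ pairs $(g_i,a_i)$ satisfy (ii) and*
$$\frac1{\sigma_{n,i}\sigma_{n,l}}\iint_{[1,k]^2}\min(s,t)Q_i'(s)Q_l'(t)\,d\nu_i(s)d\nu_l(t)\to\Sigma_{il},$$
*then the $d$ convergences hold jointly, with limit $\mathcal N(0,\Sigma)$.*

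### 3.3 Exact bias and integrability conditions

We first keep the classical assumptions on $F$ and $k$.

**Corollary 1.** *Assume $\mathcal C_2(\gamma,\rho,A)$ and $\sqrt kA(n/k)=\mathrm O(1)$, and take $U_0$ as in Proposition 1. Then $\mathcal L$ implies $\mathcal O$. If $\mathcal I(\theta)<\infty$ for each pair, then (2) holds. If $\mathcal I(\theta)=\infty$, any sequence $(v_n)$ as in Theorem 1(i) is $\mathrm o(\sqrt k)$.*

Since (1) implies $\mathcal I(\theta)<\infty$, this contains the theorem of El Methni and Stupfler (2017). It also covers $g'(s)\propto s^{\theta-1/2}/\log(e/s)$, for which (1) fails even with $\eta=0$. For $g(s)=s^{\theta+1/2}$, one has $\sigma_n\asymp Q(k)\sqrt{(\log k)/k}$ and $\mathcal L$ holds, so the estimator is asymptotically normal at a rate of order $\sqrt{k/\log k}$.

We next remove these assumptions. Let $\mathcal G_\theta$ be the set of absolutely continuous distortion functions whose derivative has a version that is continuous almost everywhere and satisfies $g'(s)\le Cs^{\theta-1/2+\eta}$ on $(0,1]$, for some $C,\eta>0$.

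**Theorem 2.** *Fix $\gamma>0$, $a>0$ and $g$. The following are equivalent.*

*(i) $g\in\mathcal G_\theta$.*

*(ii) $\mathcal I(\theta)<\infty$, and (2) holds with $d=1$ for every heavy-tailed $F$ with tail index $\gamma$ and every intermediate level.*

*(iii) Statement (ii) holds with $F$ restricted to distributions satisfying $\mathcal C_2(\gamma,0,A)$ for some $A$.*

*If $g_i\in\mathcal G_{\theta_i}$ for each $i$, the joint convergence (2) holds for all $F$ and all levels as in (ii).*

A concave $g$ satisfying (1) belongs to $\mathcal G_\theta$, because $g'$ is monotone and $g'(s)\le g(s)/s$. Thus none of the coherent risk measures covered by the original theorem needs a second-order or a bias condition.

Between these functions and the Value-at-Risk lies a continuum of bias conditions. Let $s_0\in(0,1]$. We say that $g$ has a *singularity of order $\alpha$* at $s_0$ in either of the following cases:

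- $\alpha=0$, $g$ jumps at $s_0$, and (1) holds;
- $0<\alpha<1$, $g$ is absolutely continuous with an almost everywhere continuous derivative, and for some $c,C,\eta>0$, all $s$ and all small $h$,
$$g'(s)\le Cs^{\theta-1/2+\eta}|s-s_0|^{\alpha-1},\qquad dg([s_0-h,s_0+h])\ge ch^\alpha.$$

**Theorem 3.** *Let $g$ have a singularity of order $\alpha\in[0,1)$. For any class $\mathcal F(U_0,A)$ and any intermediate level, the following are equivalent.*

*(i) $k^{(1-\alpha)/2}A(n/k)=\mathrm O(1)$.*

*(ii) Convergence (2) holds with $d=1$ for every $F$ in the class.*

*(iii) There are estimators $\widetilde R_n$, possibly depending on $U_0$ and $A$, such that $\sqrt k(\widetilde R_n/R_n-1)=\mathrm O_{\mathbb P}(1)$ for every $F$ in the class.*

For the Value-at-Risk, the classical bias condition is therefore sharp over the class. For the Beta transform $g'(s)\propto s^{b-1}(1-s)^{\alpha-1}$, with $b>\theta+1/2$ and $0<\alpha<1$, it is not. If $|A(z)|\asymp z^\rho$ with $\rho<0$, the exact range is $k=\mathrm O(n^{2|\rho|/(1-\alpha+2|\rho|)})$, against the known $k=\mathrm O(n^{2|\rho|/(1+2|\rho|)})$.

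### 3.4 Extrapolation to arbitrarily extreme levels

The gain in integrability carries over to the estimator of Weissman (1978) type at a level $\delta_n$. Set $r_n=(1-\beta_n)/(1-\delta_n)$.

**Corollary 2.** *Assume $\mathcal C_2(\gamma,\rho,A)$ with $\rho<0$, $\sqrt kA(n/k)\to\lambda\in\mathbb R$, condition $\mathcal L$, and $\int s^{-\theta-\eta}dg(s)<\infty$ for some $\eta>0$. If $r_n\to\infty$, $\log r_n=\mathrm o(\sqrt k)$, $\sqrt k\sigma_n/R_n^0=\mathrm o(\log r_n)$ and $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}\xi$, then*
$$\frac{\sqrt k}{\log r_n}\left(\frac{r_n^{a\widehat\gamma_n}\widehat R_n}{R_{g,\delta_n}(X^a)}-1\right)\xrightarrow{d}a\xi.$$

The conditions involving $g$ hold whenever $\mathcal I(\theta)<\infty$. They also hold for $g(s)=s^{\theta+1/2}$ when $\sqrt{\log k}=\mathrm o(\log r_n)$.

## 4 Discussion

For the plug-in estimator, the bias condition limits how rough the quantile function may be, and the amount of roughness allowed depends on the distortion function. Theorem 1 gives this trade-off exactly.

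Our necessity statements concern a whole class, as does the original theorem. A particular member may behave better: at the smooth distribution $F_0$, condition $\mathcal L$ alone is necessary and sufficient (Lemma 1). We have not treated dependent data, or the non-Gaussian limits that arise when $\mathcal L$ fails.

## References

Balkema, A.A., de Haan, L. (1978). Limit distributions for order statistics I. *Theory Probab. Appl.* **23**, 77–92.

Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). *Regular Variation.* Cambridge University Press.

Boos, D.D. (1979). A differential for L-statistics. *Ann. Statist.* **7**, 955–959.

Csörgő, S., Haeusler, E., Mason, D.M. (1991). The asymptotic distribution of extreme sums. *Ann. Probab.* **19**, 783–811.

Csörgő, S., Mason, D.M. (1986). The asymptotic distribution of sums of extreme values from a regularly varying distribution. *Ann. Probab.* **14**, 974–983.

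Daouia, A., Hachem, J., Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: a derandomization theory. TSE Working Paper 1727.

Daouia, A., Stupfler, G., Usseglio-Carleve, A. (2025). Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. *Inf. Inference* **14**(3).

El Methni, J., Stupfler, G. (2017). Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. *Statist. Sinica* **27**, 907–930. (Results are numbered as in the preprint.)

El Methni, J., Stupfler, G. (2018). Improved estimators of extreme Wang distortion risk measures for very heavy-tailed distributions. *Econom. Stat.* **6**, 129–148.

Mason, D.M., Shorack, G.R. (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Ann. Probab.* **20**, 1779–1804.

Oluoch, L.A., Viharos, L. (2021). Asymptotic distributions for weighted power sums of extreme values. *Acta Sci. Math. (Szeged)* **87**(1–2).

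Sendov, B., Popov, V.A. (1988). *The Averaged Moduli of Smoothness.* Wiley.

Stigler, S.M. (1974). Linear functions of order statistics with smooth weight functions. *Ann. Statist.* **2**, 676–693.

Stupfler, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. *Extremes* **22**, 749–769.

Viharos, L. (1993). Asymptotic distributions of linear combinations of extreme values. *Acta Sci. Math. (Szeged)* **58**, 211–231.

Wang, S.S. (1996). Premium calculation by transforming the layer premium density. *ASTIN Bull.* **26**, 71–92.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *J. Amer. Statist. Assoc.* **73**, 812–815.

Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28**, 100–113.

## Appendix

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. We use the uniform convergence theorem and Potter's bounds for regularly varying functions (Bingham *et al.*, 1987, Theorems 1.5.2 and 1.5.6). By scale invariance we take $c_F=1$, so that $R_n\sim R_n^0$.

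Let $T_1<\dots<T_n$ be the order statistics of independent uniform variables $\xi_1,\dots,\xi_n$ on $(0,n)$. We realize all samples on one space by $X_{n-i+1,n}=U(n/T_i)$. Set
$$N(t)=\#\{i:T_i<t\},\qquad\varphi(t)=H(N(t))-H(t),\qquad b=\mathbb E\varphi=B-H.$$
Write $Z_n=\widehat R_n-R_n$, and $Z_n^0$ for this quantity under $F_0$. For $\psi$ defined on $(2,2^J]$, let
$$D(\psi)=\int_2^{2^J}[\varphi(\psi(t))-\varphi(t)]\,|Q'(t)|\,dt.$$
The cell length is $\ell(t)=2^j/m_j$ for $t\in(2^j,2^{j+1}]$. Note that $\min_jm_j\to\infty$ and $m_j\asymp m_{j+1}$.

There are constants $0<\Lambda_0\le\Lambda$ such that $\Lambda_0\le-tQ'(t)/Q(t)\le\Lambda$ on $(0,n]$, and also $t^2|Q''(t)|\le CQ(t)$. Since $\min(s,t)/\sqrt{st}\asymp2^{-|i-j|/2}$ on $I_i\times I_j$,
$$\sigma_n^2\asymp\sum_{j\ge0}c_j^2,\qquad\text{where }c_j=2^{-j/2}Q(2^j)\,\nu([2^j,2^{j+1})).\tag{3}$$

### Proofs of the main results

**Proof of Proposition 1.** Let $f(x)=\log U(e^x)-\gamma x$ and $f_0(x)=\int f(x+y)\chi(y)dy$, where $\chi$ is a smooth, compactly supported probability density. Since $f(x+y)-f(x)\to0$ locally uniformly in $y$, the functions $f_0-f$, $f_0'$ and $f_0''$ tend to 0. Thus $z^\gamma\exp f_0(\log z)$ agrees for large $z$ with a reference $U_0$.

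Any bounded positive function $h\to0$ on $[1,\infty)$ is dominated by a smooth nonincreasing function $\varepsilon\to0$ with $z\varepsilon'(z)/\varepsilon(z)\to0$. To see this, take $\sup_yh(y)\min\{1,\log(ey)/\log(ez)\}$, which is nonincreasing and slowly varying, and smooth it from the left in the variable $\log z$. Choosing for $A$ such a majorant of $|f_0-f|^{1/2}(\log z)$ proves the first claim.

Under $\mathcal C_2(\gamma,\rho,A)$, we have $(f(x+y)-f(x))/A(e^x)\to(e^{\rho y}-1)/\rho$ locally uniformly. Translate $\chi$ so that this limit has zero integral against it. Then $f_0-f=\mathrm o(|A(e^x)|)$ and $f_0'=\mathrm O(|A(e^x)|)$. Condition $\mathcal C_2$ is unchanged when $U$ is multiplied by $c(1+\mathrm o(|A|))$. Finally, if $\rho<0$, summing the increments of $f$ gives $f(x)=f(\infty)+A(e^x)/\rho+\mathrm o(|A(e^x)|)$, which proves the last claim. ■

**Proof of Theorem 1.** Assume (ii). Let $F$ belong to the class, and take $\psi_n$ and $\varepsilon_n$ from Lemma 5(i). With $M_n=\varepsilon_n^{-1/2}$, we have $|\psi_n(t)-t|\le C\varepsilon_n^{1/2}\ell(t)$. Lemma 4 and $\mathcal O$ give $D(\psi_n)=\mathrm o_{\mathbb P}(\sigma_n)$. By Lemma 5(i), $Z_n=Z_n^0+\mathrm o_{\mathbb P}(\sigma_n)$. Lemma 1(i) now yields (i) and the joint convergence.

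Assume (i). Lemma 1(ii) gives $\mathcal L$ and $v_n\sim R_n^0/\sigma_n$. We prove $\mathcal O$ in three steps.

*Step 1.* If $F$ belongs to the class, so does the distribution defined by $U_*^a=(U^a+U_0^a)/2$, and its estimation error is $(Z_n+Z_n^0)/2$. Any subsequential limit $(Z,Z^0)$ of $(Z_n,Z_n^0)/\sigma_n$ is therefore such that $Z$, $Z^0$ and $(Z+Z^0)/2$ are all standard Gaussian. The parallelogram identity gives $\mathbb E(Z-Z^0)^2=0$. By Lemma 5(i), $D(\psi_n)=\mathrm o_{\mathbb P}(\sigma_n)$ for every $F$ in the class.

*Step 2.* Fix $M_n\to\infty$. Call $\psi$ a *selection* if, for each cell $[u,v]\subset[2,2^J]$, it is constant on $(u,v]$ with value in $[u,v]$. Selections are nondecreasing and left-continuous, and satisfy $|\psi(t)/t-1|\le C|A(n/t)|/M_n$. Then $D(\psi)=\mathrm o_{\mathbb P}(\sigma_n)$ for every sequence of selections. Otherwise, Lemma 5(ii) applied along a sparse subsequence would produce an $F$ contradicting Step 1.

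Suppose that $\Delta_n:=\Delta_n(M_n)\ge c\sigma_n$ along a subsequence, to which we restrict ourselves. By Lemma 4, $D(\psi)/\Delta_n$ is bounded in $L^2$. As it tends to 0 in probability,
$$\|D(\psi)\|_{4/3}=\mathrm o(\Delta_n)\quad\text{for every sequence of selections.}\tag{4}$$
By Lemma 2, the blocks $j=0$ and $j=J$ contribute $\mathrm o(\sigma_n)$ to $\Delta_n$. The sums below run over $1\le j<J$.

*Step 3.* Choose selections $\psi^\pm$ such that, on each cell, $b(\psi^+)-b(\psi^-)$ is at least half the oscillation of $b$. Then
$$\mathbb E[D(\psi^+)-D(\psi^-)]\ge c\sum_jQ(2^j)\operatorname{osc}_j(b),$$
so this sum is $\mathrm o(\Delta_n)$ by (4).

Now let $\psi^+$ and $\psi^-$ select a maximizer and a minimizer of $B'$ in each cell. Put $x_j=2^{j/2}Q(2^j)\operatorname{osc}_j(B')$, and let $|x|$ be the Euclidean norm of $(x_j)$, which we may assume to be nonzero. Define
$$Y=\sum_j\frac{x_j}{|x|}\,\frac{N(2^j)-2^j}{2^{j/2}}.$$
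This is a sum of $n$ independent, centered, uniformly bounded variables, and its variance is bounded by Lemma 3. Hence $\|Y\|_4\le C$.

We have $\mathbb E[H(N(t))\mid\xi_1]-B(t)=B'(t)(\mathbb I\{\xi_1<t\}-t/n)$. It follows that $\mathbb E[Y\varphi(t)]=B'(t)y(t)$, where
$$y(t)=\operatorname{Cov}(N(t),Y)=\sum_j\frac{x_j}{|x|}2^{-j/2}\min(t,2^j)\left(1-\frac{\max(t,2^j)}n\right).$$
On $I_j$, $y\ge2^{j/2-1}x_j/|x|$. Moreover $y(s)/y(t)\to1$ uniformly over $s,t$ in a common cell. Since $0\le B'(\psi^-(t))\le B'(t)$,
$$(B'y)(\psi^+(t))-(B'y)(\psi^-(t))\ge\tfrac12[B'(\psi^+(t))-B'(\psi^-(t))]\,y(t)-\mathrm o(1)B'(t)y(t).$$
Integrate against $|Q'|$ over $[2,2^J]$. By Lemmas 2 and 3,
$$\int B'y\,|Q'|=\operatorname{Cov}\left(\int\varphi\,|Q'|,\,Y\right)=\mathrm O(\sigma_n).$$
We obtain $\mathbb E[Y(D(\psi^+)-D(\psi^-))]\ge c|x|-\mathrm o(\sigma_n)$. By (4) and Hölder's inequality, $|x|=\mathrm o(\Delta_n)$. Altogether $\Delta_n=\mathrm o(\Delta_n)$, a contradiction. ■

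**Proof of Corollary 1.** The first claim is Lemma 7(i). Uniformly in $s\in[1/k,1]$,
$$\left|\log\frac{s^\theta Q(ks)}{Q(k)}\right|\le C\int_{n/k}^n|A(z)|\frac{dz}z\le Ck^{1/4}|A(n/k)|\to0.$$
If $\mathcal I(\theta)<\infty$, Lemma 6 applies with $\theta'=\theta$, and Theorem 1 gives (2).

If $\mathcal I(\theta)=\infty$, Fatou's lemma gives $Q(k)=\mathrm o(\sqrt k\sigma_n)$. Under $\mathcal L$, splitting $R_n^0$ at $1$ and $hk$ and using (3) yields
$$R_n^0\le\mathrm o(\sigma_n)+C\sqrt{hk}\,\sigma_n+Q(hk)\quad\text{for each }h\in(0,1).$$
Hence $R_n^0/\sigma_n=\mathrm o(\sqrt k)$. ■

**Proof of Theorem 2.** Under (i), condition (1) holds. Place $F$ in a class by Proposition 1. Lemmas 6 and 7(ii) give $\mathcal L$, $\mathcal O$ and the limiting covariances, so Theorem 1 yields (ii) and the joint convergence. Clearly (ii) implies (iii).

Assume (iii). Take
$$A(z)=\frac1{\log(ez)},\qquad U_0(z)=z^\gamma\exp\int_1^z\varepsilon(y)\frac{dy}y,$$
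where $\varepsilon\ge A$ is any majorant of the kind built in the proof of Proposition 1. All members of $\mathcal F(U_0,A)$ satisfy $\mathcal C_2(\gamma,0,\varepsilon)$. By Theorem 1 and Lemma 6(i), $\mathcal O$ holds and $\sigma_n\asymp Q(k)/\sqrt k$ for every intermediate level.

Let $n=zk$, with $z\ge16$ an integer and $k$ a large power of two. For $i\ge0$, let $P_i=[2^{-i},2^{1-i}]$, so that $kP_i$ is a block $I_j$. After division by $k$, its cells are the $m=\lceil M\log(ez2^i)\rceil$ equal subintervals of $P_i$, which do not depend on $k$. Given sequences $z_l\to\infty$, $M_l\to\infty$ and $i_l\ge0$, we may choose $k_l$ as large as we please and complete the pairs $(n_l,k_l)$ into an intermediate sequence. With $G_l=2^{-i_l/2}[U_0(z_l2^{i_l})/U_0(z_l)]^a$, condition $\mathcal O$ and (3) give
$$G_l\operatorname{osc}_j(k_lB')\to0,\qquad G_l\,2^{i_l}\,dg([2^{-i_l},2^{1-i_l}))=\mathrm O(1).\tag{5}$$

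If $g$ jumped at $u\in P_i$, the local limit theorem would give $kB'(ku)\ge c\sqrt k$. The infimum of $kB'$ over a cell is at most $m2^i$, so (5) would fail for large $k_l$. Thus $g$ is continuous. Extending $g$ by 1 on $[1,\infty)$, we have $B(ku)\to g(u)$ as $k\to\infty$ with $z$ fixed.

Let $\Omega(i,m)$ be the average, over the $m$ subintervals of $P_i$, of the supremum minus the infimum of the difference quotients of $g$. The mean value theorem gives $\liminf_k\operatorname{osc}_j(kB')\ge\Omega(i,m)$. Consequently
$$G_l\,\Omega(i_l,m_l)\to0.\tag{6}$$
Take first $i_l=i$ fixed. By (6), $g$ is Lipschitz on $P_i$, and the gap between the essential upper and lower Darboux sums of $g'$ tends to 0. The essential upper and lower limits of $g'$ therefore agree almost everywhere. The upper limit is then a version of $g'$ that is continuous almost everywhere.

It remains to bound $\bar g_i=\operatorname{ess\,sup}_{P_i}g'$. Averaging over the subintervals gives $\bar g_i/m\le\Omega(i,m)+2^idg(P_i)$. By (5) and (6), $G_l\bar g_{i_l}/m_l=\mathrm O(1)$. If the power bound failed for every $\eta>0$, there would be an increasing sequence $(i_l)$ with $\bar g_{i_l}\ge2^{-i_l(\theta-1/2+1/l)}$. Take $z_l=M_l=i_l$, and choose $\varepsilon$ such that $a\varepsilon(i_l2^{i_l})\ge1/l+i_l^{-1/2}$. Then $m_l=\mathrm O(i_l^2)$ and
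$$G_l\,\bar g_{i_l}/m_l\ge c\,2^{\sqrt{i_l}}/i_l^2\to\infty,$$
a contradiction. ■

**Proof of Theorem 3.** Condition (1) holds in both cases. By Lemma 6, $\mathcal L$ holds, $R_n^0\asymp Q(k)$ and $\sigma_n\asymp Q(k)/\sqrt k$.

*(i) implies (ii).* We must check $\mathcal O$. For $\alpha=0$ this is Lemma 7(i). Let $\alpha>0$ and $0<h<s_0/2$. The quantity $\Delta_n$ is subadditive in the measure $dg$. By Lemma 7(ii), the part of $dg$ outside $[s_0-h,s_0+h]$ contributes $\mathrm o(\sigma_n)$. For the other part, we use the bound $|b|+\sqrt tB'\le CK$ of Lemma 2.

On the blocks with $2^j<s_0k/8$, we have $K\le Ck^{-p/2}$ and $Q\le k^\Lambda Q(k)$, so their total contribution is $\mathrm o(\sigma_n)$. On the boundedly many other blocks, $\sqrt kK(ku)\le C\phi(u-s_0)$, where $\phi$ is the convolution of
$$|y|^{\alpha-1}\mathbb I\{|y|\le h\}\quad\text{and}\quad\sqrt k(1+\sqrt k|y|)^{-p}.$$
Both factors are even and unimodal, hence so is $\phi$. Its integral is $\mathrm O(h^\alpha)$ and its maximum is $\mathrm O(k^{(1-\alpha)/2})$. The average of its suprema over the cells of a block is thus at most
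$$Ch^\alpha+Ck^{(1-\alpha)/2}|A(n/k)|/M_n.$$
Therefore $\limsup\Delta_n(M_n)/\sigma_n\le Ch^\alpha$, and $h$ is arbitrary.

*(ii) implies (iii).* Take $\widetilde R_n=\widehat R_n$.

*(iii) implies (i).* Suppose (i) fails. Along a subsequence, choose $\varepsilon_n=\mathrm o(|A(n/k)|)$ with $k^{(1-\alpha)/2}\varepsilon_n\to\infty$. In particular $\sqrt k\varepsilon_n\to\infty$. Let $t_0=ks_0$. Define $\psi^0(t)=t_0-\sqrt k$ on $(t_0(1-\varepsilon_n),t_0(1+\varepsilon_n)]$, and $\psi^0(t)=t$ elsewhere. Let
$$\psi^1=\tau\circ\psi^0,\qquad\tau(t)=t+3\sqrt k\,\chi(t/t_0),$$
where $\chi\ge0$ is smooth, supported in $[1/2,2]$ and equal to 1 near 1. Both maps satisfy the hypotheses of Lemma 5(ii). Along a sparse subsequence $(n_l)$, using $\psi^{\omega_l}$ at stage $l$ gives a member $F_\omega$ of the class for each $\omega\in\{0,1\}^{\mathbb N}$.

Let $\omega,\omega'$ differ only in that $\omega_l=0$ and $\omega'_l=1$, and take $n=n_l$. Since $\psi^1\ge\psi^0$, formula (10) below gives
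$$R_n(F_{\omega'})-R_n(F_\omega)\ge c\,\varepsilon_nQ(k)\,\nu([t_0-\sqrt k,t_0+\sqrt k])\ge c\,\varepsilon_nk^{-\alpha/2}Q(k).$$
The ratio of the two risks is thus at least $1+\zeta_l$, where $\zeta_l=c\varepsilon_nk^{-\alpha/2}$, uniformly in $\omega$.

The laws $F_\omega$ and $F_{\omega'}$ are the images under $t\mapsto U_\omega(n/t)$ of the densities $1/n$ and $\tau'/n$ on $(0,n)$. Their $\chi^2$ divergence is at most $n^{-1}\int(\tau'-1)^2=\mathrm O(1/n)$. For samples of size $n$, the likelihood ratio therefore has a bounded second moment, and the two error probabilities of any test sum to at least some $c_0>0$.

Set $e_l(\omega)=\mathbb P_\omega(|\widetilde R_n/R_n-1|>\zeta_l/4)$. We have shown that $e_l(\omega)+e_l(\omega')\ge c_0$. Average over independent fair coordinates $\omega_l$. By the reverse Fatou lemma, $\limsup_le_l(\omega)>0$ for some $\omega$. As $\sqrt k\zeta_l\to\infty$, this contradicts (iii). ■

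*Remark.* The distributions used to prove necessity have atoms and gaps, but only for convenience. For fixed $n$, the functions $H$ and $\varphi$ are bounded and left-continuous. The maps $\psi$ can thus be approximated from below by continuous, strictly increasing maps, equal to the identity outside a slightly larger interval, with an arbitrarily small change in $D(\psi)$ and $R_n$. The necessity statements therefore persist among continuous, strictly increasing quantile functions.

**Proof of Corollary 2.** Under these assumptions, Lemmas 1 and 5 of El Methni and Stupfler (2017) give $R_{g,\delta_n}(X^a)=r_n^\theta R_n(1+\mathrm O(k^{-1/2}))$. By Corollary 1 and Theorem 1 above, the logarithm of the ratio in the statement is
$$a(\widehat\gamma_n-\gamma)\log r_n+\mathrm O_{\mathbb P}(\sigma_n/R_n^0)+\mathrm O(k^{-1/2}).$$
This tends to 0 in probability, and the result follows by exponentiation. ■

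### Preliminary results and their proofs

The first lemma settles the case of the reference distribution.

**Lemma 1.** *(i) Under $\mathcal L$, $Z_n^0/\sigma_n\xrightarrow{d}\mathcal N(0,1)$, and the joint convergence of Theorem 1 holds for $F_0$.*

*(ii) If $Z_n^0/s_n\xrightarrow{d}\mathcal N(0,1)$ for some $s_n>0$, then $\mathcal L$ holds and $s_n\sim\sigma_n$.*

**Proof of Lemma 1.** Write $T_i=n\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables $E_i$. Put $\bar t=\lfloor t\rfloor+1$, $e_n=\int_{(0,1)}Q\,d\nu$ and
$$S_n=\int_{[1,k]}Q'(t)(\Gamma_{\bar t}-\bar t)\,d\nu(t)=\sum_iw_i(E_i-1).$$
Here $w:=\max_i|w_i|=\int_{[1,k]}|Q'|d\nu\asymp\sum_j2^{-j/2}c_j$, and $\operatorname{Var}S_n=\sigma_n^2+\mathrm O(w^2)$. Suppose that $s_n>0$ satisfies $\sigma_n=\mathrm O(s_n)$ and $Q(1)H(T)=\mathrm o(s_n)$ for all $T$. We claim that
$$w=\mathrm o(s_n),\qquad Z_n^0+e_n=S_n+\mathrm o_{\mathbb P}(s_n).\tag{7}$$
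The first part follows from (3), because each fixed $c_j$ is $\mathrm o(s_n)$. For the second, write
$$Z_n^0+e_n=\int Q(T_{\bar t})\,d\nu-\int_{[1,k]}Q\,d\nu.$$
For fixed $T$, the range $t<T$ contributes $\mathrm O_{\mathbb P}(Q(1)H(T))$ to all the integrals. For $t\ge T$, Taylor's formula gives
$$|Q(T_{\bar t})-Q(t)-Q'(t)(T_{\bar t}-t)|\le CQ(t)t^{-2}(T_{\bar t}-t)^2(1+t/T_{\bar t})^{\Lambda+2}.$$
If $T$ is large enough, the Cauchy–Schwarz inequality and the moments of the Beta distribution bound the mean of the right-hand side by $CQ(t)/t$. This integrates to $\mathrm O(w)$. Replacing $T_{\bar t}-t$ by $\Gamma_{\bar t}-\bar t$ then costs
$$\mathrm O(w)+\mathrm O_{\mathbb P}\left(n^{-1/2}\int_{[1,k]}Q\,d\nu\right)=\mathrm O(w)+\mathrm O_{\mathbb P}(\sqrt{k/n}\,\sigma_n).$$
This proves (7). Taking $s_n=\sigma_n$, statement (i) follows from Lyapunov's theorem and the Cramér–Wold device.

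For (ii), fix an integer $i\ge1$ and $\delta\in(0,1)$, and multiply $T_1,\dots,T_i$ by $\delta$. This map is injective, preserves the ordering and has Jacobian $\delta^i$. It increases $Z_n^0$ by at least $(\delta^{-\Lambda_0}-1)Q(T_i)H(i)$. The event $\{Z_n^0\ge-2s_n,\ T_i\le4i\}$ has probability at least $1/2$ for large $n$. Hence
$$\mathbb P\left(Z_n^0\ge(\delta^{-\Lambda_0}-1)Q(4i)H(i)-2s_n\right)\ge\delta^i/2.$$
If $Q(1)H(i)\ge cs_n$ along a subsequence, the limit of $Z_n^0/s_n$ would have a tail bounded below by a power, which is false. Thus $Q(1)H(T)=\mathrm o(s_n)$ for all $T$.

If $\sigma_n=\mathrm o(s_n)$ along a subsequence, (7) would rule out a nondegenerate limit. So $s_n=\mathrm O(\sigma_n)$, and (7) applies with $\sigma_n$ in place of $s_n$. It gives $(Z_n^0+e_n)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. By convergence of types, $s_n\sim\sigma_n$ and $e_n=\mathrm o(\sigma_n)$. This yields $\mathcal L$. ■

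The second lemma controls everything by a local average of $\nu$. Set $p=2\Lambda+4$ and
$$\kappa(r,t)=(1+|r-t|/\sqrt t)^{-p},\qquad K(t)=\int\kappa(r,t)\,d|\nu|(r),\qquad d_j=2^{-j}Q(2^j)\int_{I_j}K(t)\,dt.$$

**Lemma 2.** *(i) For $1\le t\le2^{J+1}$, and also when $\nu$ is a signed measure on $(0,\infty)$ with $K(t)<\infty$,*
$$\|\varphi(t)\|_2+|b(t)|+\sqrt t\,|B'(t)|+t|B''(t)|\le CK(t).$$
*(ii) Under $\mathcal L$, $\sum_{j\le J}d_j^2=\mathrm O(\sigma_n^2)$, and $Q(2^j)\sup_{I_j}K=\mathrm o(\sigma_n)$ for $j\in\{0,J\}$.*

**Proof of Lemma 2.** Let $\pi_i(t)$ be the mass at $i$ of the binomial distribution with parameters $(n-1,t/n)$. For every $p'>0$,
$$\mathbb P(|N(t)-t|\ge|r-t|)+\sqrt t\,\pi_{\lfloor r\rfloor}(t)+t|\pi'_{\lfloor r\rfloor}(t)|\le C_{p'}(1+|r-t|/\sqrt t)^{-p'}.\tag{8}$$
The first bound follows from the binomial moment bounds. The second follows from these, unimodality and $\max_i\pi_i(t)\le C/\sqrt t$. The third follows from
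$$\pi_i'(t)=\pi_i(t)\,\frac{i-(n-1)t/n}{t(1-t/n)}.$$
Since $\varphi(t)=\int(\mathbb I\{N(t)>r\}-\mathbb I\{t>r\})d\nu(r)$ and $B'(t)=\int\pi_{\lfloor r\rfloor}(t)d\nu(r)$, Minkowski's inequality gives (i).

For (ii), put $I_{-1}=(0,1)$ and $c_{-1}=Q(1)H(1)$. Under $\mathcal L$, each fixed $c_i$ is $\mathrm o(\sigma_n)$. Let $r\in I_i$. If $|i-j|\le1$, then $\int_{I_j}\kappa(r,t)dt\le C2^{j/2}$. Otherwise $\kappa(r,t)\le C2^{-p\max(i,j)/2}$ on $I_j$. Since $Q(2^j)\le Q(2^i)2^{\Lambda(i-j)_+}$,
$$d_j\le C\sum_{|i-j|\le1}c_i+C\sum_i2^{-\max(i,j)}c_i.$$
With (3), this gives the bound on $\sum d_j^2$. The same estimates give $Q(1)\sup_{I_0}K\le C\sum_i2^{-i}c_i=\mathrm o(\sigma_n)$. As $r\le k\le t/2$ for $t\in I_J$, they also give $Q(2^J)\sup_{I_J}K\le C2^{-J}\sum_ic_i=\mathrm o(\sigma_n)$. ■

The third lemma shows that distant blocks are almost uncorrelated.

**Lemma 3.** *If each $Y_j$, $0\le j\le J$, is a square-integrable function of $\{N(t):2^{j-1}\le t\le2^{j+2}\}$, then $\operatorname{Var}\sum_jY_j\le C\sum_j\operatorname{Var}Y_j$.*

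**Proof of Lemma 3.** Let $j\ge i+4$, $s=2^{i+2}$ and $t=2^{j-1}$. Since $N$ is a Markov process,
$$\operatorname{Cov}(Y_i,Y_j)=\operatorname{Cov}(\mathbb E[Y_i\mid N(s)],\mathbb E[Y_j\mid N(t)]).$$
The maximal correlation between two vectors whose coordinates form independent pairs is the largest maximal correlation within a pair (Witsenhausen, 1975). For the pairs $(\mathbb I\{\xi_l<s\},\mathbb I\{\xi_l<t\})$, it is at most $\sqrt{s/t}$. Thus $|\operatorname{Corr}(Y_i,Y_j)|\le C2^{-|i-j|/2}$ for all $i,j$, and the result follows. ■

The fourth lemma is the key to both directions of Theorem 1.

**Lemma 4.** *Assume $\mathcal L$. Let $M\ge1$ and $0<\delta\le1$. If $\psi$ is measurable and $|\psi(t)-t|\le\delta\ell(t)$ on $(2,2^J]$, then*
$$\|D(\psi)\|_2\le C\Delta_n(M)+C\left(\delta^{1/4}+\max_jm_j^{-1/2}\right)\sigma_n.$$

**Proof of Lemma 4.** Fix $t\in(2^j,2^{j+1}]$. Write $s=\psi(t)$, $\ell=\ell(t)$, $x=\ell/\sqrt t$ and $W=[t-2\ell,t+2\ell]$. Let $\omega_0(t)$ and $\omega_1(t)$ be the sums of the oscillations of $b$ and of $B'$ over the boundedly many cells meeting $W$. Then
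$$2^{-j}\int_{I_j}\omega_0\le C\sum_{|i-j|\le1}\operatorname{osc}_i(b),\qquad2^{-j}\int_{I_j}\omega_1\le C\sum_{|i-j|\le1}\operatorname{osc}_i(B').$$
In particular $|\mathbb ED(\psi)|\le\int\omega_0|Q'|\le C\Delta_n(M)$. We claim that the standard deviation satisfies
$$\operatorname{sd}(\varphi(s)-\varphi(t))\le C[\omega_0(t)+\sqrt t\,\omega_1(t)]+C(\delta^{1/4}+m_j^{-1/2})K(t).\tag{9}$$

Suppose first that $x\le\delta^{-1/2}$, so that $|s-t|\le\sqrt{\delta t}$. By (8), the indicators $\mathbb I\{N(s)>r\}$ and $\mathbb I\{N(t)>r\}$ differ with probability
$$\left|\int_s^t\pi_{\lfloor r\rfloor}(v)dv\right|\le C\sqrt\delta\,\kappa(r,t)^2.$$
Minkowski's inequality gives $\|H(N(s))-H(N(t))\|_2\le C\delta^{1/4}K(t)$, and hence (9).

Suppose now that $x>\delta^{-1/2}$. For $u\in\{s,t\}$, let $N^*(u)$ be the point of $W$ nearest to $N(u)$. Since $H=B-b$,
$$|H(N^*(u))-H(u)-B'(t)(N^*(u)-u)|\le\omega_0(t)+\omega_1(t)|N(u)-u|.$$
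Next, $\|N^*(u)-N(u)\|_2\le\|N(u)-u\|_4^2/\ell\le C\sqrt t/x$. By the binomial moment bounds,
$$\|H(N(u))-H(N^*(u))\|_2\le\int_{|r-t|\ge2\ell}\mathbb P(|N(u)-u|\ge|r-t|/2)^{1/2}d\nu(r)\le CK(t)/x.$$
Using $\sqrt tB'(t)\le CK(t)$, we obtain
$$\|\varphi(u)-B'(t)(N(u)-u)\|_2\le C[\omega_0(t)+\sqrt t\,\omega_1(t)+K(t)/x].$$
Finally, $\|(N(s)-s)-(N(t)-t)\|_2\le\sqrt\ell\le\sqrt{t/m_j}$. This proves (9).

Integrate (9) against $|Q'|$ on each block, using Minkowski's inequality. Lemmas 3 and 2(ii) then give the required bound on the variance of $D(\psi)$. ■

The fifth lemma links the members of the class to the maps $\psi$.

**Lemma 5.** *(i) For $F\in\mathcal F(U_0,A)$, let $\psi_n(t)=n(1-F(U_0(n/t)))$. There is a positive sequence $\varepsilon_n\to0$ such that $|\psi_n(t)/t-1|\le\varepsilon_n|A(n/t)|$ on $(0,2^J]$. Under $\mathcal L$,*
$$Z_n=Z_n^0+D(\psi_n)+\mathrm o_{\mathbb P}(\sigma_n).$$
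*(ii) Let $\psi_n:(2,2^J]\to[2,2^J]$ be nondecreasing and left-continuous, with $\sup_t|\psi_n(t)/t-1|/|A(n/t)|\to0$. Along any subsequence for which the intervals $[n/2^J,n/2]$ are disjoint, these maps arise as in (i) from a single $F\in\mathcal F(U_0,A)$.*

**Proof of Lemma 5.** We have $U(z)>x$ if and only if $1/z<1-F(x)$. Also, for fixed $\delta>0$,
$$U_0(z(1\pm\delta|A(z)|))=U_0(z)\,(1\pm\gamma\delta|A(z)|(1+\mathrm o(1))).$$
Membership of the class with $c_F=1$ is therefore equivalent to $z(1-F(U_0(z)))=1+\mathrm o(|A(z)|)$. This gives the first claim of (i).

It also gives (ii). Define $1-F(U_0(z))=\psi_n(n/z)/n$ on each interval $[n/2^J,n/2)$ of the subsequence, and $1-F(U_0(z))=1/z$ elsewhere. This function of $z$ is nonincreasing and right-continuous, so it defines a distribution.

With $\bar F=1-F$, Fubini's theorem gives
$$R_n=\int_0^\infty H(n\bar F(y^{1/a}))\,dy,\qquad Z_n=\int_0^\infty\varphi(n\bar F(y^{1/a}))\,dy.\tag{10}$$
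For $y\le Q(2^J)$, the argument of $\varphi$ is at least $3k/2$. On the event $\{N(3k/2)>k\}$, whose probability tends to 1, this range contributes nothing. On the remaining range, substitute $y=Q(t)$. The contribution of $t\le2$, for $F$ as for $F_0$, is bounded by
$$\int_0^2[H(N(2t))+H(2t)]\,|Q'(t)|\,dt\le H(N(4))Q(T_1/2)+\int_{(0,4)}Q(r/2)\,d\nu(r).$$
This is $\mathrm o_{\mathbb P}(\sigma_n)$ under $\mathcal L$. ■

The last two lemmas serve to check $\mathcal L$ and $\mathcal O$.

**Lemma 6.** *(i) If $\mathcal I(\theta)<\infty$, then $R_n^0\sim Q(k)\int s^{-\theta}dg(s)$.*

*(ii) Suppose that, for some $\theta'\ge\theta$, we have $\mathcal I(\theta')<\infty$ and $Q(ks)\le CQ(k)s^{-\theta'}$ on $[1/k,1]$. This holds for every reference under (1). Then $\mathcal L$ holds and $k\sigma_n^2\sim\theta^2\mathcal I(\theta)Q(k)^2$. For several such pairs, the limit in Theorem 1 exists and is $\Sigma_{il}=V_{il}/\sqrt{V_{ii}V_{ll}}$.*

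**Proof of Lemma 6.** The part of $\mathcal I(\theta')$ over $(0,s]^2$ is at least $s^{-2\theta'-1}g(s)^2$. Hence $g(s)=\mathrm o(s^{\theta'+1/2})$ when $\mathcal I(\theta')<\infty$. With $\theta'=\theta$, Potter's bounds and dominated convergence give (i).

Under (1), take $\theta'=\theta+\eta$, and use Potter's bounds and $\min(s,t)\le\sqrt{st}$. In general, $kQ'(ks)/Q(k)\to-\theta s^{-\theta-1}$, with domination by $Cs^{-\theta'-1}$ on $[1/k,1]$. Dominated convergence gives the variance. It also gives the covariances, whose dominating integrals are finite by the Cauchy–Schwarz inequality for the kernel $\min(s,t)$.

Finally, $Q(t)\le CQ(1)t^{-\theta'-1/4}$ on $(0,T]$ and $Q(1)\le Ck^{\theta'}Q(k)$. Thus
$$\int_{(0,T]}Q\,d\nu\le CQ(k)k^{-1/4}\int_{(0,T/k]}s^{-\theta'-1/4}dg(s)=\mathrm o(Q(k)/\sqrt k).\quad ■$$

**Lemma 7.** *(i) Under $\mathcal L$, $\Delta_n(M)\le CM^{-1}\sqrt k\,|A(n/k)|\,\sigma_n$.*

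*(ii) Let $dg$ be replaced by a measure on $(0,1]$ with an almost everywhere continuous density $0\le f(s)\le Cs^{\theta-1/2+\eta}$, where $\eta>0$. Then $\Delta_n(M_n)=\mathrm o(Q(k)/\sqrt k)$ for every $M_n\to\infty$.*

**Proof of Lemma 7.** For any function $h$, $m_j\operatorname{osc}_j(h)$ is at most the total variation of $h$ on $I_j$. By Lemma 2(i),
$$Q(2^j)\,[\operatorname{osc}_j(b)+2^{j/2}\operatorname{osc}_j(B')]\le C2^{j/2}(c_j+d_j)/m_j.$$
Potter's bounds give $2^{j/2}/m_j\le CM^{-1}\sqrt k|A(n/k)|(2^j/k)^{1/4}$. The Cauchy–Schwarz inequality, (3) and Lemma 2(ii) prove (i).

For (ii), we may assume $\eta\le1/2$. Direct integration gives $K(t)\le Ck^{-1/2}(t/k)^{\theta+\eta}$, while $Q(t)\le CQ(k)(t/k)^{-\theta-\eta/2}$. By Lemma 2(i), block $j$ contributes at most $CQ(k)k^{-1/2}(2^j/k)^{\eta/2}$ to $\Delta_n$. It is therefore enough to show that $\operatorname{osc}_j(\sqrt k\,b)$ and $\operatorname{osc}_j(kB')$ tend to 0 on the blocks with $2^j\ge hk$, for each fixed $h>0$. On these blocks, both functions are uniformly bounded.

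Extend $f$ by 0 beyond 1. Let $u>0$ be a continuity point of $f$, and let $u_n\to u$. Bernstein polynomials reproduce linear functions. Lemma 2(i), applied to the measure $k^{-1}(f(r/k)-f(u))dr$, therefore gives
$$\sqrt k\,|b(ku_n)|+|kB'(ku_n)-f(u)|\le C\int_0^\infty\sqrt k\,(1+\sqrt k|s-u_n|)^{-p}|f(s)-f(u)|\,ds\to0.$$
The cells have length $\mathrm o(k)$. For almost every $u$, the oscillations of $\sqrt k\,b$ and $kB'$ over the cell containing $ku$ thus tend to 0. Bounded convergence completes the proof. ■
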